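\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathsf F}
\newcommand{\E}{\mathsf E}
\newcommand{\K}{\mathsf K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\len}{len}

\title{Support Constrained Gabidulin and\\
Linearized Reed--Solomon Codes with\\
Nearly Optimal Extension Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yildiz, Raviv and Hassibi proved that, in characteristic zero, every zero pattern compatible with the MDS property occurs in a generator matrix of a Gabidulin code. The length of such a code is at most the degree $m$ of the underlying cyclic extension. We extend their theorem to codes of arbitrary length, namely linearized Reed--Solomon codes with any number of blocks of length at most $r$. Gabidulin codes are the case of one block. For codes of dimension $k$ we show that $m\geq 2r+\lfloor\log_4k\rfloor$ suffices, even if each row must vanish on a prescribed subspace of each block. We also show that $m\geq 2r-1$ is necessary once $k\geq(2r-1)^2$. The results hold over all infinite base fields and over finite base fields of polynomial size, where the best published bound requires $m\geq k-1+\log_qk$.

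The proof combines the GM--MDS theorem with semistable reduction of vector bundles on the projective line, and yields a randomized construction.
\end{abstract}

\section{Introduction}
A Gabidulin code~\cite{delsarte,gabidulin} can be built from any cyclic Galois extension, in any characteristic~\cite{augot}, but its length $n$ cannot exceed the degree $m$ of the extension. Linearized Reed--Solomon (LRS) codes~\cite{martinez} remove this limit. Their coordinates are divided into $L$ blocks, and only the largest block length $r$ has to be at most $m$. They are optimal in the sum-rank metric. With one block they are Gabidulin codes, and with $m=1$ they are generalized Reed--Solomon codes.

In distributed encoding, each coordinate of a codeword may depend on only some of the $k$ message symbols, so the generator matrix must have zeros in prescribed places. A condition of Hall type on these places is necessary for the code to be MDS. The GM--MDS theorem, conjectured in~\cite{dau} and proved in~\cite{lovett,yh-rs}, says that it is sufficient for Reed--Solomon codes. It is also sufficient for Gabidulin codes over $\mathbb F_{q^m}$ if $m\geq\max\{n,k-1+\log_qk\}$~\cite{yh-gab}. Yildiz, Raviv and Hassibi~\cite[Thm.~1]{yrh} proved that $m\geq n$ suffices in characteristic zero.

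Later work has gone in several directions. Guo \textit{et al.}~\cite{gxyz} replaced zero sets by subspaces for Gabidulin codes over $\mathbb F_{q^m}$ (with $q\geq k-1$, by their erratum), and Zullo~\cite{zullo} treated random puncturings of arbitrary MRD codes. Both work with a single block, and so have $m\geq n$. Brakensiek \textit{et al.}~\cite{bdg} treated polynomial codes whose columns are chosen independently, which is not the case for columns in one block of an LRS code. The result closest to ours is that of Liu \textit{et al.}~\cite[Thm.~4]{liu}: the condition is sufficient for LRS codes over $\mathbb F_{q^m}$ if $q>L$ and $m\geq\max\{r,k-1+\log_qk\}$. That degree grows linearly with $k$, however short the blocks are.

We prove that $m\geq2r+\lfloor\log_4k\rfloor$ is sufficient, for subspace constraints as well as zero patterns, and that $m\leq 2r-2$ is in general not. The required degree is therefore $(2+o(1))r$ in the range $(2r-1)^2\leq k\leq2^{o(r)}$. For instance, with $r=16$ and $k=1000$ it lies between $31$ and $36$, while~\cite{liu} asks for $m\geq1000$. Our theorem contains~\cite[Thm.~1]{yrh} as a special case. We do not know whether the additive logarithm can be removed; for $r=1$ it can, by the GM--MDS theorem. Over finite fields we need $q>k(k-1)+L$, which is more than in~\cite{liu}.

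The proof has three steps. First, by deforming weights, we derive from the GM--MDS theorem an inequality for the subbundles of a trivial bundle on the projective line. Second, we show that this inequality implies a rank statement for all but $r+\lfloor\log_4k\rfloor$ of the parity checks. This step uses Langton's method of semistable reduction~\cite{langton}. Third, we add the missing checks generically, an idea that goes back to Lov\'asz's geometric Dilworth truncation~\cite{lovasz}. Our inductions on nearly tight sets are modelled on those in~\cite{lovett,yh-rs}, and the passage from generic matrices to a given field extension is the one in~\cite{yrh}.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:more} develops the tools, and Section~\ref{sec:proofs} proves the theorems.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The $i$th row of a matrix $\mathbf G$ is $\mathbf G_{i,:}$, and $\mathbf e_j$ is a standard basis vector. The number of parts of a partition $\pi$ is $|\pi|$, and $\len$ is the length of a module. A statement holds for \emph{generic} parameters if it holds on a nonempty Zariski open set.

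\section{Problem Setup}\label{sec:setup}
We recall the codes involved and then describe the constraints.

\subsection{Field extensions}
Throughout, $\E/\F$ is a cyclic Galois extension of degree $m$, and $\theta$ generates its Galois group. For $a\in\E$ put $N_i(a)=a\,\theta(a)\cdots\theta^{i-1}(a)$, with $N_0(a)=1$. The \emph{norm} $N_m(a)$ lies in $\F$. If $\F$ is finite, every element of $\F$ is a norm. If $\F$ is infinite, there are infinitely many norms, since all $m$th powers in $\F$ are norms.

Fix an $\F$--basis $\beta_1,\dots,\beta_m$ of $\E$. The matrix $\mathbf M=[\theta^{i-1}(\beta_j)]_{i,j\in[m]}$ is invertible, because distinct automorphisms are linearly independent.

\subsection{Sum-rank metric codes}
Divide the $n$ coordinates into $L$ blocks of lengths $n_1,\dots,n_L\leq r$. A \emph{block subspace} of $\F^n$ is a direct sum of subspaces of the blocks $\F^{n_b}$. The sum-rank weight of $\mathbf c\in\E^n$ is
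\[
\textstyle\sum_{b\in[L]}\dim_\F\operatorname{span}_\F\{c_{b,1},\dots,c_{b,n_b}\}.
\]
It equals the codimension of the largest block subspace of $\F^n$ orthogonal to $\mathbf c$, and is at most the Hamming weight. An $\E$--linear code of dimension $k$ thus has sum-rank distance at most $n-k+1$. It is called MSRD if equality holds, and it is then MDS as well.

\subsection{Linearized Reed--Solomon codes}
Let $a_1,\dots,a_L\in\E^*$ have distinct norms. For each $b$, let $x_{b,1},\dots,x_{b,n_b}\in\E$ be linearly independent over $\F$. For $1\leq k\leq n$, the $[n,k]$ LRS code with these parameters is the row space of the matrix
\begin{equation}\label{eq:lrs}
\mathbf A=\big[\,N_i(a_b)\,\theta^i(x_{b,j})\,\big]_{0\leq i<k,\ (b,j)}\in\E^{k\times n}.
\end{equation}
It is MSRD~\cite[Thm.~4]{martinez}. For $L=1$ the factors $N_i(a_1)$ only scale the rows, and the code is a Gabidulin code.

We will group the rows of $\mathbf A$ modulo $m$, as is also done in~\cite{hormann}. Given scalars $z_1,\dots,z_L$, let $\bZ$ be the $n\times n$ diagonal matrix equal to $z_b$ on block $b$. For a matrix $\bY$ with $n$ columns, let $\Kr_t(\bY)$ consist of the first $t$ rows of the stack $\bY,\bY\bZ,\bY\bZ^2,\dots$. Since $N_{i+m}(a)=N_i(a)N_m(a)$, we have $\mathbf A=\Kr_k(\bY)$, where $z_b=N_m(a_b)$ and the $b$th block of $\bY\in\E^{m\times n}$ is
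\begin{equation}\label{eq:Y}
\bY_b=\operatorname{diag}\big(N_0(a_b),\dots,N_{m-1}(a_b)\big)\,\mathbf M\,\mathbf\Gamma_b .
\end{equation}
Here the columns of $\mathbf\Gamma_b\in\F^{m\times n_b}$ are the coordinate vectors of the $x_{b,j}$.

\subsection{Problem definition}
Given block subspaces $\cV_1,\dots,\cV_k\subseteq\F^n$, we look for an LRS code with a generator matrix $\mathbf G$ such that
\begin{equation}\label{eq:constraints}
\mathbf G_{i,:}\cdot\mathbf v=0\qquad\text{for all }\mathbf v\in\cV_i,\ i\in[k].
\end{equation}
Zero patterns are the case $\cV_i=\operatorname{span}\{\mathbf e_j:j\in\mathcal Z_i\}$ with $\mathcal Z_i\subseteq[n]$. For one block these are the kernel patterns of~\cite{gxyz}.

For nonempty $\Omega\subseteq[k]$ let $\cV_\Omega=\bigcap_{i\in\Omega}\cV_i$. If $\mathbf G$ has rank $k$ and satisfies~\eqref{eq:constraints}, then $\dim\cV_\Omega+|\Omega|\leq n$. Moreover, some nonzero combination of the rows in $\Omega$ is orthogonal to a block subspace of dimension $\dim\cV_\Omega+|\Omega|-1$ containing $\cV_\Omega$. The sum-rank distance is therefore at most $n-\tilde k+1$, where
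\[
\tilde k=\max_{\varnothing\neq\Omega\subseteq[k]}\big(\dim\cV_\Omega+|\Omega|\big).
\]
In particular, the code can be MSRD only if
\begin{equation}\label{eq:hall}
\dim\cV_\Omega+|\Omega|\leq k\qquad\text{for all }\varnothing\neq\Omega\subseteq[k].
\end{equation}
We ask for which $m$ this condition is sufficient.

\section{Main Results}\label{sec:main}
Theorem~\ref{thm:main} is the existence result, Theorem~\ref{thm:lower} is the lower bound, and Theorem~\ref{thm:random} analyzes a randomized construction. All three are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $1\leq k\leq n$, and divide the coordinates into $L$ blocks of length at most $r$. Let $\E/\F$ be a cyclic Galois extension of degree $m\geq r$, where $\F$ is infinite or $|\F|>k(k-1)+L$. Suppose that
\begin{equation}\label{eq:m}
m\geq\min\big\{\,2r+\lfloor\log_4k\rfloor,\ k,\ n-k\,\big\}.
\end{equation}
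If the block subspaces $\cV_1,\dots,\cV_k$ satisfy~\eqref{eq:hall}, then some $[n,k]$ LRS code over $\E/\F$ has a generator matrix satisfying~\eqref{eq:constraints}.
\end{theorem}

For $L=1$ and $r=n$, the hypothesis $m\geq n$ implies~\eqref{eq:m}, and we recover~\cite[Thm.~1]{yrh}. The main point is the first term in~\eqref{eq:m}, which is nearly best possible.

\begin{theorem}\label{thm:lower}
Let $m\leq2r-2$ and $k\geq(m+1)^2$. For $n=k+m+1$ there are a division into blocks of length at most $r$ and a zero pattern satisfying~\eqref{eq:hall} such that no LRS code, over any cyclic extension of degree $m$, has a generator matrix with this pattern.
\end{theorem}

When~\eqref{eq:hall} fails, the padding argument of~\cite{yh-gab,yrh} gives the best possible distance.

\begin{corollary}
Let $\cV_1,\dots,\cV_k$ be any block subspaces with $\tilde k\leq n$. Suppose that the hypotheses of Theorem~\ref{thm:main} on $\F$ and $m$ hold with $\tilde k$ in place of $k$. Then some $k$--dimensional subcode of an $[n,\tilde k]$ LRS code has a generator matrix satisfying~\eqref{eq:constraints} and has sum-rank distance $n-\tilde k+1$.
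\end{corollary}
\begin{proof}
Append $\tilde k-k$ zero subspaces. The new family satisfies~\eqref{eq:hall} in dimension $\tilde k$. Apply Theorem~\ref{thm:main} and keep the first $k$ rows. The distance is at least $n-\tilde k+1$, and we saw above that it cannot be larger.
\end{proof}

\subsection{Code Construction}
The construction is that of~\cite{yrh}, with an additional random choice of the $a_b$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.45pt]
\textbf{Inputs:} Block subspaces $\cV_i$ satisfying~\eqref{eq:hall}, a finite nonempty set $S\subseteq\F$, and a set $S'\subseteq\E^*$ of $|S|$ elements with distinct norms.

\textbf{Steps:}
\begin{itemize}
\item Enlarge each $\cV_i$ to dimension $k-1$ by Lemma~\ref{lem:complete}. Let the columns of $\mathbf V_i\in\F^{n\times(k-1)}$ be a basis of $\cV_i$, each supported in one block.
\item Draw the $a_b$ from $S'$ and the entries of the $\mathbf\Gamma_b$ from $S$, uniformly and independently.
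\item Form $\mathbf A$ as in~\eqref{eq:lrs}, and the $k\times k$ matrix
\begin{equation}\label{eq:T}
\mathbf T_{ij}=\det\begin{bmatrix}\mathbf e_j&\mathbf A\mathbf V_i\end{bmatrix}.
\end{equation}
\end{itemize}
\textbf{Output:} $\mathbf G=\mathbf T\mathbf A$.
\end{tcolorbox}

The first step is justified by the following block version of a lemma from~\cite{dau,gxyz}.

\begin{lemma}\label{lem:complete}
Block subspaces satisfying~\eqref{eq:hall} can be enlarged to block subspaces of dimension $k-1$ satisfying~\eqref{eq:hall}.
\end{lemma}
\begin{proof}
Suppose $\dim\cV_i<k-1$. Adding a standard basis vector to $\cV_i$ raises each $\dim\cV_\Omega$ by at most one, so only the sets $\Omega\ni i$ with equality in~\eqref{eq:hall} matter. If there are none, add any standard basis vector outside $\cV_i$. Otherwise these sets are closed under intersection, because $\dim\cV_\Omega+|\Omega|$ is supermodular. Let $\Omega_0$ be the smallest one. Then $\Omega_0\neq\{i\}$, and~\eqref{eq:hall} gives
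\[
\dim(\cV_i+\cV_{\Omega_0\setminus\{i\}})\leq\dim\cV_i+1<n.
\]
Add a standard basis vector outside this sum. This leaves $\cV_\Omega$ unchanged for every $\Omega\supseteq\Omega_0$. Now repeat.
\end{proof}

Since $\mathbf G_{i,:}\mathbf v=\det[\mathbf A\mathbf v\ \ \mathbf A\mathbf V_i]$, the output always satisfies~\eqref{eq:constraints}. It generates an LRS code if the $a_b$ are distinct, each $\mathbf\Gamma_b$ has rank $n_b$, and $\det\mathbf T\neq0$.

\begin{theorem}\label{thm:random}
Under the hypotheses of Theorem~\ref{thm:main}, the output generates an $[n,k]$ LRS code with probability at least
\[
1-\frac{n+(L+1)k(k-1)+\binom L2}{|S|}.
\]
\end{theorem}

\section{More on Vector Bundles over the Projective Line}\label{sec:more}
Let $\K\supseteq\E$ be an algebraically closed field containing elements $z_1,z_2,\dots$ that are algebraically independent over $\E$. Until Section~\ref{sec:descent}, the matrix $\bZ$ is formed from these elements.

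Let $V$ be a $\K(X)$--vector space of finite dimension. A \emph{bundle on $V$} is a vector bundle on $\mathbb P^1_\K$ with generic fiber $V$. It is determined by its stalks, which are lattices in $V$, and finitely many stalks can be changed at will. We use Grothendieck's theorem that every bundle is a direct sum of line bundles $\cO(e)$. In particular, if $\mathcal E$ has rank $c$, then $\dim H^0(\mathcal E)\geq\deg\mathcal E+c$, and $H^0(\mathcal E)$ has a basis of the form
\begin{equation}\label{eq:basis}
\{X^s\phi_u:\ u\in[c],\ 0\leq s<t_u\},\qquad t_u\geq0.
\end{equation}

\subsection{Systems of bundles}
A \emph{system} on $V$ is an $r$--tuple $\cS=(\cS_1,\dots,\cS_r)$ of bundles on $V$. For a subspace $U\subseteq V$ put
\[
\textstyle\deg U=\sum_{j\in[r]}\deg(\cS_j\cap U).
\]
This function is bounded above and supermodular. Taking intersections and images gives a system on each subquotient $U_1/U_0$, of degree $\deg U_1-\deg U_0$. The \emph{slope} of $U\neq0$ is $\deg U/\dim U$. The system is \emph{semistable} if no subspace has larger slope than $V$.

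A \emph{gluing} $\gamma$ assigns a matrix $\gamma_p\in\mathrm{SL}_r(\K(X))$ to each $p\in\mathbb P^1(\K)$, with $\gamma_p$ the identity for all but finitely many $p$. Let $\cS^\gamma$ be the bundle on $V^r$ with stalks $\gamma_p(\cS_{1,p}\oplus\dots\oplus\cS_{r,p})$. We call $\cS$ \emph{obstructed} if $H^0(\cS^\gamma)\neq0$ for every gluing $\gamma$. The goal of this subsection is the following lemma.

\begin{lemma}\label{lem:key}
Let $\psi(c)=1-r-\log_4c$. Every obstructed system has a subspace $U\neq0$ of slope at least $\psi(\dim U)$.
\end{lemma}

The coefficient of the logarithm does not depend on $r$, and this is why the logarithm in Theorem~\ref{thm:main} is additive. The proof needs three preparatory lemmas.

\begin{lemma}\label{lem:split}
If a system on $V$ is obstructed and $U\subseteq V$, then the system on $U$ or the system on $V/U$ is obstructed.
\end{lemma}
\begin{proof}
The group $\mathrm{SL}_r(\K(X))$ is generated by elementary matrices. Hence any two gluings belong to a family $\gamma(s)$, $s\in\K$, with a fixed finite support and entries polynomial in $s$. For any system, $H^0(\cS^{\gamma(s)})$ is cut out of a fixed finite-dimensional space by linear equations with coefficients polynomial in $s$, so its vanishing is an open condition on $s$. If neither $U$ nor $V/U$ is obstructed, there is therefore one gluing $\gamma$ for which neither glued bundle has a nonzero section. The bundle $\cS^\gamma$ is an extension of these two, so $H^0(\cS^\gamma)=0$.
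\end{proof}

Call a system \emph{concentrated} if its $r$ bundles have the same stalk at every point other than $0$.

\begin{lemma}\label{lem:langton}
For every semistable obstructed system there is a concentrated semistable obstructed system of the same dimension and degree.
\end{lemma}
\begin{proof}
Let $\mu$ be the slope, and let $\Sigma$ be the finite set of points where the stalks differ. Choose the coordinate so that $\infty\notin\Sigma$. Extend scalars to $\K((\varepsilon))$ and apply the automorphism $p\mapsto\varepsilon p$ of the line. We obtain a system $\tilde\cS$ on a space $\tilde V$, whose bundles agree outside $\varepsilon\Sigma$. It is semistable, and every gluing of it has a nonzero section. Indeed, a counterexample to either claim would be defined over a finitely generated $\K$--algebra, and a general $\K$--point of that algebra would give a counterexample for $\cS$.

Let $R=\K[[\varepsilon]]$, and let $\xi$ be the generic point of the special fiber of $\mathbb P^1_R$. The local ring $\cO_\xi$ is a discrete valuation ring with uniformizer $\varepsilon$ and residue field $\K(X)$. For an $\cO_\xi$--lattice $M\subset\tilde V$, the sections of $\tilde\cS_j$ that lie in $M$ form a reflexive sheaf $\cS_j(M)$ on the regular surface $\mathbb P^1_R$. This sheaf is therefore locally free. Reduction modulo $\varepsilon$ gives a system on $M/\varepsilon M$ of slope $\mu$. Reflexive sheaves are determined in codimension one, and all points of $\varepsilon\Sigma$ specialize to $0$, so this system is concentrated.

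\emph{The reduced system is obstructed.} Let $\gamma$ be a gluing over $\K$. Glue $\tilde\cS$ by $\gamma_0$ at each point of $\varepsilon\Sigma\cup\{0\}$ and by $\gamma_p$ at each $p\in\mathbb P^1(\K)\setminus\{0\}$. Extend the result to $\mathbb P^1_R$ using the lattice $M^r$. Near a closed point $p$ of the special fiber, this extension equals $\gamma_p\bigoplus_j\cS_j(M)$. To see this, compare the two sheaves along the curves through $p$. At $\xi$ we have $\gamma_pM^r=M^r$. At the points where we glued, they agree by definition. At every other point of the generic fiber, $\gamma_p$ is regular and the $r$ stalks coincide, so $\gamma_p$ preserves their direct sum. Thus the special fiber of the extension is the $\gamma$--gluing of the reduced system. It has a nonzero section by semicontinuity.

\emph{Some $M$ gives a semistable reduction.} This is Langton's argument~\cite{langton}, applied to the $r$ sheaves at once. Call $\deg U-\mu\dim U$ the \emph{excess} of $U$, and suppose that no lattice gives a semistable reduction. Given $M_i$, let $\eta_i>0$ be the maximal excess in $M_i/\varepsilon M_i$. By supermodularity there is a largest subspace $U_i$ with this excess. Let $M_{i+1}\subset M_i$ be its preimage. We get an exact sequence of systems
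\[
0\to M_i/M_{i+1}\xrightarrow{\ \varepsilon\ }M_{i+1}/\varepsilon M_{i+1}\to U_i\to0 .
\]
Every nonzero subspace of the left term has negative excess. Hence $\eta_{i+1}\leq\eta_i$, and in case of equality $U_{i+1}$ embeds in $U_i$. The excesses lie in a discrete set. After discarding finitely many steps, $\eta_i$ and $\dim U_i$ are therefore constant. Comparing degrees shows that each $U_{i+1}\to U_i$ is then an isomorphism of systems.

It follows that multiplication by $\varepsilon$ maps $\cS_j(M_i)/\cS_j(M_{i+1})$ isomorphically onto $\cS_j(M_{i+1})/\cS_j(M_{i+2})$. So the quotients $\cS_j(M_0)/\cS_j(M_i)$ form a compatible sequence of locally free sheaves on the schemes $\mathbb P^1_{R/\varepsilon^i}$. By Grothendieck's existence theorem they come from a locally free quotient of $\cS_j(M_0)$. The stalk of its kernel at $\xi$ is $\bigcap_iM_i$, which does not depend on $j$. This module spans a subspace of $\tilde V$ with the same dimension and degree as $U_0$. That contradicts the semistability of $\tilde\cS$.
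\end{proof}

Consider a concentrated system of dimension $d$, with stalks $\Lambda_1,\dots,\Lambda_r$ at $0$. Call it \emph{nested} if the lattices $X^e\Lambda_j$, for $e\in\mathbb Z$ and $j\in[r]$, are totally ordered by inclusion. If it is not nested, choose incomparable lattices $\Lambda=\Lambda_j$ and $\Lambda'=X^e\Lambda_{j'}$. Increase $e$ as long as $\Lambda'\not\subseteq\Lambda$ remains true. The two lattices stay incomparable, and now $X\Lambda'\subseteq\Lambda$. An \emph{exchange} is the replacement
\[
\Lambda_j\leftarrow\Lambda+\Lambda',\qquad\Lambda_{j'}\leftarrow X^{-e}(\Lambda\cap\Lambda').
\]

\begin{lemma}\label{lem:exchange}
Concentrated systems have the following properties.
\begin{enumerate}[(i)]
\item An exchange preserves obstructedness.
\item Let $\Delta(U)$ be the change in $\deg U$ under an exchange. Then $\Delta(0)=\Delta(V)=0$. If $U_0\subseteq U_1$ and $c=\dim U_1/U_0$, then $|\Delta(U_1)-\Delta(U_0)|\leq\min\{c,d-c\}$.
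\item Every sequence of exchanges is finite.
\item A nested obstructed system has a one-dimensional subspace of degree at least $1-r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $s\in\K^*$, the map $(x,y)\mapsto(s^{-1}x+X^ey,\,sy)$ on the coordinates $j,j'$ has determinant one. It sends $\Lambda_j\oplus\Lambda_{j'}$ to
\[
\{(x+y',\,sX^{-e}y'):\ x\in\Lambda,\ y'\in\Lambda'\}.
\]
Multiply the second coordinate by $X^e$ and reduce both coordinates modulo $\Lambda\cap\Lambda'$. This lattice becomes the graph of $s$ times the projection of $(\Lambda+\Lambda')/(\Lambda\cap\Lambda')$ onto its summand $\Lambda'/(\Lambda\cap\Lambda')$. As $s\to0$, it thus tends to the direct sum of the exchanged lattices, in a finite-dimensional Grassmannian. Now apply any gluing $\gamma$. There is a nonzero section for each $s\neq0$, and hence also in the limit.

(ii) For lattices $X\Lambda^+\subseteq\Lambda^-\subseteq\Lambda^+$, consider the function $U\mapsto\len\big((U\cap\Lambda^+)/(U\cap\Lambda^-)\big)$. Its increase from $U_0$ to $U_1$ is the colength of the induced pair of lattices in $U_1/U_0$, which lies between $0$ and $c$. The function $\Delta$ is the difference of two such functions, for the pairs $\Lambda\subseteq\Lambda+\Lambda'$ and $\Lambda\cap\Lambda'\subseteq\Lambda'$. These pairs have equal colength, so $\Delta(V)=0$. We also get the bound $c$. Applying that bound to $0\subseteq U_0$ and to $U_1\subseteq V$ gives the bound $d-c$.

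(iii) Fix a lattice $\Lambda_*$. If $\Lambda$ has elementary divisors $X^{\alpha_1},\dots,X^{\alpha_d}$ relative to $\Lambda_*$, put $v(\Lambda)=\sum_i\alpha_i$ and $v_2(\Lambda)=\sum_i\alpha_i^2$. The function $v$ is modular with respect to sums and intersections of lattices. For each integer $t$, the function
\[
\textstyle\sum_i(\alpha_i-t)_+=\len\big(X^t\Lambda_*/(\Lambda\cap X^t\Lambda_*)\big)
\]
is submodular, and hence so is $\sum_i(t-\alpha_i)_+$. The identity
\[
\textstyle\alpha^2=|\alpha|+2\sum_{t\geq1}\big((\alpha-t)_++(-t-\alpha)_+\big)
\]
for integers $\alpha$ shows that $v_2$ is submodular. For incomparable $\Lambda,\Lambda'$ we have
\[
v(\Lambda+\Lambda')^2+v(\Lambda\cap\Lambda')^2>v(\Lambda)^2+v(\Lambda')^2 .
\]
Finally, $dv_2-v^2$ is a nonnegative integer that is unchanged when a lattice is multiplied by $X$. Its sum over $\Lambda_1,\dots,\Lambda_r$ therefore decreases at every exchange.

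(iv) Let $\Lambda_j$ be the largest and $\Lambda_{j'}$ the smallest of the $r$ lattices. If $\Lambda_{j'}\subsetneq X\Lambda_j$, replace them by $X\Lambda_j$ and $X^{-1}\Lambda_{j'}$. This is a diagonal gluing, so it changes neither obstructedness nor the function $\deg$. It decreases $\sum_i(\deg\cS_i)^2$, so it can be done only finitely often. In the end all $r$ lattices lie between $X\Lambda_j$ and $\Lambda_j$. The trivial gluing shows that the largest bundle $\cS_j$ has a nonzero section. The line $U$ spanned by this section has $\deg(\cS_j\cap U)\geq0$, and $\deg(\cS_i\cap U)\geq-1$ for all $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use induction on $d=\dim V$.

Suppose first that the system is not semistable, and let $U_0$ have maximal slope. If $U_0$ is obstructed, induction applies to it. Otherwise Lemma~\ref{lem:split} and induction give $U\supsetneq U_0$ such that $U/U_0$ has slope at least $\psi(\dim U/U_0)\geq\psi(\dim U)$. The slope of $U$ is a weighted average of the slopes of $U_0$ and $U/U_0$, and is at most the first. Hence it is at least the second.

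Now suppose that the system is semistable, of slope $\mu$. We show that $\mu\geq\psi(d)$. By Lemma~\ref{lem:langton} we may assume that it is concentrated. Perform exchanges as long as it remains semistable. If we reach a nested semistable system, as we do when $d=1$, then $\mu\geq1-r$ by Lemma~\ref{lem:exchange}(iv).

Otherwise some exchange takes a semistable obstructed system $\cS$ to an obstructed system $\cS'$ that is not semistable. Let $\deg$ refer to $\cS$, and put
\[
\tau=\min_{U:\,\Delta(U)>0}\frac{\mu\dim U-\deg U}{\Delta(U)}\in[0,1).
\]
These ratios form a discrete set, so the minimum is attained, at a subspace $U_*\neq0,V$. The function $\deg_\tau=\deg+\tau\Delta$ satisfies $\deg_\tau U\leq\mu\dim U$ for all $U$, with equality at $0$ and at $U_*$.

Take the system $\cS$ if $\tau\leq\frac12$, and $\cS'$ otherwise. Its degree function is $\deg_\tau+\eta\Delta$ with $|\eta|\leq\frac12$. Apply Lemma~\ref{lem:split} to this system at $U_*$, and then the induction hypothesis. We find $U_0\in\{0,U_*\}$ and $U_1\supsetneq U_0$ such that $U_1/U_0$ has dimension $c<d$ and slope at least $\psi(c)$ in this system. By Lemma~\ref{lem:exchange}(ii),
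\[
c\,\psi(c)\leq\mu c+\tfrac12\min\{c,d-c\}.
\]
Since $\min\{1,x-1\}\leq\log_2x$ for $x\geq1$, we conclude that $\mu\geq\psi(c)-\frac12\log_2(d/c)=\psi(d)$.
\end{proof}

\subsection{A GM--MDS inequality for subbundles}
Let $I$ be a finite set, $w$ a real function on its nonempty subsets, and $\kappa\in\mathbb R$. Define the \emph{slack} of $\Omega\subseteq I$ by
\[
\textstyle\sigma(\Omega)=\kappa(|\Omega|-1)+w(\Omega)-\sum_{i\in\Omega}w(\{i\}).
\]
Call $\Omega$ \emph{$\kappa$--linked} if every partition $\pi$ of $\Omega$ satisfies
\begin{equation}\label{eq:linked}
\textstyle\sum_{P\in\pi}w(P)-w(\Omega)\geq\kappa(|\pi|-1)-r.
\end{equation}
Equivalently, $\sigma(\Omega)\leq r+\sum_{P\in\pi}\sigma(P)$. Call $\Omega$ \emph{nontrivial} if $1<|\Omega|<|I|$. Let $I/\Omega$ be the set obtained by identifying the elements of $\Omega$, with $w$ evaluated on preimages.

\begin{lemma}\label{lem:linked}
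Linked sets have the following properties.
\begin{enumerate}[(i)]
\item If $I$ is $\kappa$--linked, then $\sigma(I)\leq r$ and every $I/\Omega$ is $\kappa$--linked.
\item If no nontrivial set is $\kappa$--linked, then $\sigma(\Omega)>r$ for every nontrivial $\Omega$.
\item If $\sigma(I)\leq r$ and $\sigma\geq0$ on all nontrivial sets, then $I$ is $\kappa$--linked.
\end{enumerate}
\end{lemma}
\begin{proof}
Singletons have slack zero, and partitions of $I/\Omega$ lift to partitions of $I$. This gives (i) and (iii). In (ii), the set $\Omega$ has a partition with $\sigma(\Omega)>r+\sum_P\sigma(P)$. Its parts are smaller than $\Omega$, so they have nonnegative slack by induction.
\end{proof}

We use the GM--MDS theorem in the hypergraph form given by Alrabiah, Guruswami and Li, which is implicit in~\cite{bgm}.

\begin{lemma}[{\cite[Thm.~2.11]{agl}}]\label{lem:gmmds}
Let $t\geq1$ and $J_1,\dots,J_L\subseteq I$. For a partition $\pi$ of $I$, let $\pi(J)$ be the number of parts that meet $J$. Suppose that $\sum_b(\pi(J_b)-1)_+\geq t(|\pi|-1)$ for every $\pi$. Let $g_i\in\K[X]$, $i\in I$, have degree less than $t$. If $i\mapsto g_i(z_b)$ is constant on $J_b$ for every $b$, then the $g_i$ are all equal.
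\end{lemma}

The cited theorem says that the matrix of these linear conditions, whose entries lie in $\mathbb Z[z_1,\dots,z_L]$, has full column rank modulo every prime once one $g_i$ is set to zero. It therefore has full column rank in characteristic zero as well.

Let $B_I$ be the space $\K^I$ modulo constant vectors, with $B_\varnothing=0$. A subspace $U\subseteq B_I\otimes\K(X)$ defines a subbundle $\mathcal U=U\cap(B_I\otimes\cO)$ of the trivial bundle. Write $\delta(U)=-\deg\mathcal U\geq0$. The fiber of $\mathcal U$ at $z_b$ is a subspace of $B_I$. For $J\subseteq I$, let $\rho_b(J)$ be the dimension of the image of this fiber under the restriction map $B_I\to B_J$.

\begin{lemma}\label{lem:ineq}
For $b\in[L]$ and $J\subseteq I$, let $\omega_b(J)\geq0$ be real numbers with $\sum_J\omega_b(J)=r$ for each $b$. Put $w(\Omega)=\sum_b\sum_{J\cap\Omega\neq\varnothing}\omega_b(J)$. If $I$ is $\kappa$--linked, then every subspace $U\subseteq B_I\otimes\K(X)$ satisfies
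\begin{equation}\label{eq:ineq}
\textstyle r\,\delta(U)+\sum_{b,J}\omega_b(J)\rho_b(J)\geq(\kappa-r)\dim U .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|I|$, for all real $\kappa$. The case $|I|=1$ is trivial. Write $c=\dim U$ and $\delta=\delta(U)$.

\emph{Case 1: some nontrivial $\Omega$ is $\kappa$--linked.} There is an exact sequence $0\to B_{I/\Omega}\to B_I\to B_\Omega\to0$. Let $U'$ be the kernel and $U''$ the image of $U$ under restriction to $\Omega$, with subbundles $\mathcal U',\mathcal U''$ and ranks $\rho'_b,\rho''_b$. The cokernel of $\mathcal U\to\mathcal U''$ is a torsion sheaf. If its length at $z_b$ is $\lambda_b$, then
\[
\textstyle\delta\geq\delta(U')+\delta(U'')+\sum_b\lambda_b .
\]
Let $J/\Omega$ be the image of $J$ in $I/\Omega$. Take the image in $B_J$ of the fiber of $\mathcal U$ at $z_b$, and restrict it further to $B_{J\cap\Omega}$. This map has rank at least $\rho''_b(J\cap\Omega)-\lambda_b$, and its kernel contains the image of the fiber of $\mathcal U'$. Hence
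\[
\rho_b(J)\geq\rho'_b(J/\Omega)+\rho''_b(J\cap\Omega)-\lambda_b .
\]
Both $I/\Omega$ and $\Omega$ are $\kappa$--linked, with the weights transported by $J\mapsto J/\Omega$ and $J\mapsto J\cap\Omega$. Add their inequalities~\eqref{eq:ineq}. The terms $\lambda_b$ cancel because $\sum_J\omega_b(J)=r$, and we obtain~\eqref{eq:ineq} for $U$.

\emph{Case 2: each $\omega_b$ is supported on a single set $J_b$.} We may assume $\kappa>r$. Let $t=\lceil\kappa/r\rceil-1$, so that $t\geq1$ and $\kappa-r\leq rt<\kappa$. For $|\pi|\geq2$, dividing~\eqref{eq:linked} by $r$ gives
\[
\textstyle\sum_b(\pi(J_b)-1)_+>t(|\pi|-1)-1 .
\]
Both sides are integers, so Lemma~\ref{lem:gmmds} applies. The elements of $U$ that are polynomial of degree less than $t$ form the space $H^0(\mathcal U(t-1))$, of dimension at least $tc-\delta$. Being constant on $J_b$ at $z_b$ imposes at most $\rho_b(J_b)$ linear conditions, and only zero satisfies all of them. Thus $\delta+\sum_b\rho_b(J_b)\geq tc$. Multiplying by $r$ gives~\eqref{eq:ineq}.

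\emph{Case 3: no nontrivial set is $\kappa$--linked.} Let $d=|I|-1$. For each $b$ choose a set $J_b$ minimizing
\[
\rho_b(J)-\tfrac cd(|J|-1)_+ .
\]
Let $\omega^1_b$ put weight $r$ on $J_b$. For $s\in[0,1]$ put $\omega^s=(1-s)\omega+s\omega^1$ and
\[
\textstyle\kappa^s=\kappa+\frac1d\sum_{b,J}\big(\omega^s_b(J)-\omega_b(J)\big)(|J|-1)_+ .
\]
Along this path $\sigma(I)$ is constant. By the choice of the $J_b$, the left side of~\eqref{eq:ineq} minus the right side does not increase. It thus suffices to prove~\eqref{eq:ineq} at one point of the path.

Let $s_0$ be the first $s$ at which some nontrivial set is $\kappa^s$--linked, and let $s_0=1$ if there is none. Being linked is a closed condition, so $s_0$ is well defined and positive. By Lemma~\ref{lem:linked}(ii) and continuity, all nontrivial sets have nonnegative slack at $s_0$. So $I$ is $\kappa^{s_0}$--linked by Lemma~\ref{lem:linked}(iii), and Case~1 or Case~2 applies at $s_0$.
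\end{proof}

\subsection{Matrices of small width}
We say that a $t\times n$ matrix over $\K$ has \emph{width at most $p$} if its rows lie in the span of a family
\begin{equation}\label{eq:chains}
\{\mathbf y_u\bZ^s:\ u\in[p],\ 0\leq s<t_u\},\qquad\textstyle\sum_ut_u=t,
\end{equation}
where $\mathbf y_u\in\K^n$ and $t_u\geq0$.

\begin{lemma}\label{lem:balance}
Every $t\times n$ matrix of width at most $p$ lies in the Zariski closure of $\{\mathbf P\Kr_t(\bY):\mathbf P\in\mathrm{GL}_t(\K),\ \bY\in\K^{p\times n}\}$.
\end{lemma}
\begin{proof}
The closure is stable under left multiplication by all $t\times t$ matrices, so it suffices to treat the matrix whose rows are~\eqref{eq:chains}. We use induction on $\sum_ut_u^2$. If the $t_u$ differ by at most one, this matrix is some $\Kr_t(\bY)$ with its rows permuted.

Otherwise, say $t_1\geq t_2+2$. Replace $(t_1,t_2)$ by $(t_1-1,t_2+1)$, and replace $\mathbf y_2$ by $\mathbf y_1\bZ^{t_1-t_2-1}+\varepsilon\mathbf y_2$ with $\varepsilon\in\K^*$. The span of the new family contains $\mathbf y_1\bZ^{t_1-1}+\varepsilon\mathbf y_2\bZ^{t_2}$ and all the old rows other than $\mathbf y_1\bZ^{t_1-1}$. Apply induction and let $\varepsilon\to0$.
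\end{proof}

\begin{lemma}\label{lem:dual}
Let $\bH$ be the matrix with rows~\eqref{eq:chains}, and let $\bY$ have rows $\mathbf y_1,\dots,\mathbf y_p$. If each block $\bY_b$ has rank $n_b$, then $\ker\bH$ has a generator matrix of width at most $p$.
\end{lemma}
\begin{proof}
Define a bundle $\mathcal E$ on $\K(X)^p$ by the following local conditions. At $z_b$, a section has at most a simple pole, with residue in the column space of $\bY_b$. At other finite points it is regular. At $\infty$, its $u$th coordinate vanishes to order at least $t_u+1$. The $u$th coordinate of
\[
\textstyle\phi_{\mathbf c}=\sum_b\bY_b\mathbf c_b/(X-z_b),\qquad\mathbf c\in\K^n,
\]
has the expansion $\sum_{s\geq0}(\mathbf y_u\bZ^s\mathbf c)X^{-s-1}$ at $\infty$. So $\mathbf c\mapsto\phi_{\mathbf c}$ is an isomorphism from $\ker\bH$ to $H^0(\mathcal E)$. If $X\phi_{\mathbf c}$ is also a global section, comparing residues shows that it equals $\phi_{\bZ\mathbf c}$. A basis~\eqref{eq:basis} of $H^0(\mathcal E)$ therefore gives a basis of $\ker\bH$ of the form~\eqref{eq:chains}.
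\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:random}}\label{sec:proofs}
We first find a suitable parity-check matrix over $\K$ and then pass to $\E/\F$. The lower bound is proved last.

\subsection{A parity-check matrix over $\K$}
Let $W=(W_i)_{i\in I}$ be block subspaces of $\K^n$, with $1\leq|I|\leq k$. Slack and linkedness now refer to the function $w(\Omega)=\dim\sum_{i\in\Omega}W_i$. Let
\[
\textstyle Q(W)=\big\{(\mathbf f_i)\in\bigoplus_iW_i:\ \sum_i\mathbf f_i=0\big\},
\]
a space of dimension $\sum_iw(\{i\})-w(I)$. A $t\times n$ matrix $\bH$ defines a linear map
\[
\textstyle\Phi_\bH:Q(W)\to\big\{(\mathbf s_i)\in(\K^t)^I:\ \sum_i\mathbf s_i=0\big\}
\]
by $(\mathbf f_i)\mapsto(\bH\mathbf f_i)$. It is injective exactly when the sum of the spaces $W_i\cap\ker\bH$ is direct. A linear functional on its target is a tuple of row vectors $(\mathbf g_i)_{i\in I}$, and the functional is zero exactly when the $\mathbf g_i$ are all equal. Put
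\[
\nu=r+\lfloor\log_4k\rfloor .
\]

\begin{lemma}\label{lem:onto}
If $I$ is $\kappa$--linked and $t$ is an integer with $0\leq t\leq\kappa-\nu$, then $\Phi_{\Kr_t(\bY)}$ is surjective for generic $\bY\in\K^{r\times n}$.
\end{lemma}
\begin{proof}
Surjectivity is an open condition on $\bH$ and is invariant under row operations. By Lemma~\ref{lem:balance}, it suffices to find one $\bH$ of width at most $r$ for which it holds.

\emph{Coordinate subspaces.} Suppose that each $W_i$ is spanned by standard basis vectors. Let $J_{b,j}=\{i:\mathbf e_{b,j}\in W_i\}$, and let $J_{b,j}=\varnothing$ for $n_b<j\leq r$. A tuple $(\mathbf g_i)$ annihilates the image of $\Phi_\bH$ exactly when $i\mapsto(\mathbf g_i\bH)_{b,j}$ is constant on $J_{b,j}$ for all $b,j$.

Let $\mathcal L_1=\cO((t-r)\infty)$ and $\mathcal L_2=\dots=\mathcal L_r=\cO$. Let $\cS_j\subseteq B_I\otimes\mathcal L_j$ consist of the sections whose value at $z_b$ is constant on $J_{b,j}$, for every $b$. This defines a system on $B_I\otimes\K(X)$. Apply Lemma~\ref{lem:ineq} with $\omega_b(J)=|\{j\in[r]:J_{b,j}=J\}|$. For every subspace $U$ of dimension $c\geq1$ we have $c<k$, and so
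\begin{align*}
\deg U&=\textstyle(t-r)c-r\,\delta(U)-\sum_{b,j}\rho_b(J_{b,j})\\
&\leq(t-\kappa)c\leq-\nu c<\psi(c)\,c .
\end{align*}
By Lemma~\ref{lem:key}, some gluing $\gamma$ has $H^0(\cS^\gamma)=0$.

The bundle $\mathcal E=(\mathcal L_1,\dots,\mathcal L_r)^\gamma$ has rank $r$ and degree $t-r$. By~\eqref{eq:basis} it has $t$ independent sections $X^s\phi_u$, $s<t_u$, with $\sum_ut_u=t$. For a section $\phi$, let $\operatorname{ev}_{b,j}(\phi)$ be the value at $z_b$ of the $j$th coordinate of $\gamma_{z_b}^{-1}\phi$. Let $\bH$ have the rows $\operatorname{ev}(X^s\phi_u)=\operatorname{ev}(\phi_u)\bZ^s$. It has width at most $r$. Through these $t$ sections, a tuple $(\mathbf g_i)$ defines a section of $B_I\otimes\mathcal E$. If the tuple annihilates the image of $\Phi_\bH$, this section lies in $H^0(\cS^\gamma)=0$, so the $\mathbf g_i$ are all equal. Hence $\Phi_\bH$ is surjective.

\emph{General subspaces.} We use induction on $|I|$, and then on the number of blocks in which some $W_i$ is not a coordinate subspace. If a nontrivial $\Omega$ is $\kappa$--linked, there is an exact sequence
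\[
0\to Q(W|_\Omega)\to Q(W)\to Q(W/\Omega)\to0,
\]
where $W/\Omega$ is obtained by replacing the $W_i$, $i\in\Omega$, by their sum. The targets of $\Phi_\bH$ form a compatible exact sequence. The two outer maps are surjective for generic $\bY$ by induction, and hence so is the middle one.

Otherwise $\sigma>r$ on all nontrivial sets. Pick a block $b$ that is not yet in coordinate form, and number $I$ as $1,2,\dots$. A change of basis within the block commutes with $\bZ$ and can be absorbed in $\bY$. So we may assume that each space in the chain $W_{1,b}\subseteq W_{1,b}+W_{2,b}\subseteq\cdots$ is spanned by an initial segment of the basis of the block. Let $\mathbf D_\varepsilon$ multiply the $j$th coordinate of this block by $\varepsilon^{-j}$, and let $W'_i=\lim_{\varepsilon\to0}\mathbf D_\varepsilon W_i$.

The space $W'_{i,b}$ is spanned by those $\mathbf e_{b,j}$ for which $j$ is the last nonzero position of some vector of $W_{i,b}$. By the choice of basis, every $j\leq\dim\sum_iW_{i,b}$ occurs for some $i$. Passing from $W$ to $W'$ therefore preserves $w$ on singletons and on $I$, and lowers it by at most $r$ on other sets. By Lemma~\ref{lem:linked}(iii), $I$ is $\kappa$--linked for $W'$. Also $Q(W')=\lim\mathbf D_\varepsilon Q(W)$, since the left side contains the right and the dimensions agree. By induction, $\Phi_{\Kr_t(\bY)}$ is surjective on $Q(W')$ for some $\bY$. It is then surjective on $\mathbf D_\varepsilon Q(W)$ for some $\varepsilon\neq0$, and $\bY\mathbf D_\varepsilon$ works for $W$.
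\end{proof}

Next we add $a$ unstructured rows.

\begin{lemma}\label{lem:into}
Let $0\leq a\leq h$ be integers with $a=h$ or $a\geq\nu$. Take $\kappa=h$, and suppose that $\sigma(\Omega)\geq0$ for all nonempty $\Omega\subseteq I$. Then $\Phi_\bH$ is injective for
\[
\bH=\begin{bmatrix}\Kr_{h-a}(\bY)\\ \mathbf P\end{bmatrix}
\]
with generic $\bY\in\K^{r\times n}$ and $\mathbf P\in\K^{a\times n}$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, for all numbers of blocks. If $|I|=1$, then $Q(W)=0$.

We first reduce to $\sigma(I)=0$. The slack is submodular on intersecting pairs, so the maximal sets of slack zero partition $I$. If $\sigma(I)>0$, choose $i$ and $i'$ in different parts. Append a new block of length one, and add its basis vector to $W_i$ and $W_{i'}$. This lowers the slack by one on exactly the sets containing both $i$ and $i'$, so it stays nonnegative. Injectivity for the enlarged family implies it for the original one. After repeating this step, we have $\sigma(I)=0$.

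Now the source and target of $\Phi_\bH$ both have dimension $h(|I|-1)$, and $I$ is $h$--linked by Lemma~\ref{lem:linked}(iii). Choose $(\bY,\mathbf P)$ with the following three generic properties: $\Phi_\bH$ has the largest possible rank; it is injective for every proper subfamily of $W$; and $\Phi_{\Kr_{h-a}(\bY)}$ is surjective. The second holds by induction. The third holds by Lemma~\ref{lem:onto}, or trivially if $a=h$.

Suppose that $(\mathbf f_i)\neq0$ lies in the kernel. By the second property, no $\mathbf f_i$ is zero. If $\sum_ic_i\mathbf f_i=0$ for scalars $c_i$, then for any $i_0$ the tuple $((c_i-c_{i_0})\mathbf f_i)$ is a kernel element for a proper subfamily. So the $c_i$ must all be equal.

Since $\Phi_\bH$ is square, a nonzero functional $(\mathbf g_i,\mathbf p_i)_{i\in I}$, with $\mathbf g_i\in\K^{h-a}$ and $\mathbf p_i\in\K^a$, annihilates its image. At a point of maximal rank in an affine family of linear maps, every direction of the family sends the kernel into the image. Otherwise a larger minor would have a nonzero derivative there. Varying $\mathbf P$, we get
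\[
\textstyle\sum_i\mathbf p_i\mathbf P'\mathbf f_i=0\qquad\text{for all }\mathbf P'\in\K^{a\times n}.
\]
So each coordinate of $(\mathbf p_i)$ is a linear dependency among the $\mathbf f_i$, and the $\mathbf p_i$ are all equal. Then $(\mathbf g_i)$ is a nonzero functional that annihilates the image of $\Phi_{\Kr_{h-a}(\bY)}$. This contradicts the third property.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:random}}\label{sec:descent}
By Lemma~\ref{lem:complete}, assume that $\dim\cV_i=k-1$ for all $i$. Let $D(z,\bY)$ be the determinant of the matrix~\eqref{eq:T} for $\mathbf A=\Kr_k(\bY)$. It is a polynomial over $\F$ in $z_1,\dots,z_L$ and the entries of the $m\times n$ matrix $\bY$. We first show that $D\neq0$. For $k=1$ we have $D=1$, so let $k\geq2$.

Put $h=n-k$, and let $W_i\subseteq\K^n$ be the orthogonal complement of $\cV_i$. Then $\dim W_i=h+1$, and with $\kappa=h$,
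\[
\sigma(\Omega)=k-\dim\cV_\Omega-|\Omega|\geq0,\qquad\sigma([k])=0 .
\]
If $m\geq\min\{k,h\}$, take $a=h$. Otherwise~\eqref{eq:m} gives $h>m\geq r+\nu$, and we take $a=\nu$. Lemma~\ref{lem:into} provides an $h\times n$ matrix $\bH$ for which $\Phi_\bH$ is injective. Since $\sigma([k])=0$, the map is bijective, so $\bH$ has rank $h$ and $\cC=\ker\bH$ has dimension $k$.

The $k$ spaces $\cC\cap W_i$ are nonzero by a dimension count, and their sum is direct. They are therefore lines that span $\cC$. Let $\mathbf A$ be any generator matrix of $\cC$. The left kernel of $\mathbf A\mathbf V_i$ is a line, so it is spanned by the vector of cofactors $\mathbf T_{i,:}$. These $k$ lines are independent, and hence $\det\mathbf T\neq0$ for this $\mathbf A$.

The matrix $\mathbf A$ has width at most $m$. This is trivial if $m\geq k$. If $m<k$, the rows of $\bH$ form a family~\eqref{eq:chains} with $h\leq m$ or $r+\nu\leq m$ generic vectors $\mathbf y_u$. Add generic vectors with $t_u=0$ until there are $m$ of them. Since $m\geq r$, Lemma~\ref{lem:dual} applies. The condition $\det\mathbf T\neq0$ is open in $\mathbf A$ and invariant under row operations on $\mathbf A$. By Lemma~\ref{lem:balance} it holds for some $\Kr_k(\bY)$ with $\bY\in\K^{m\times n}$. Thus $D\neq0$.

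We now bound degrees. The total degree of $D$ in $\bY$ is at most $k(k-1)$. At most $n_b\leq m$ columns of $\mathbf A\mathbf V_i$ involve $z_b$, each with degree at most $(k-1)/m$. So $D$ has degree at most $k(k-1)$ in each $z_b$. View $D$ as a polynomial in $\bY$, take a nonzero coefficient, and multiply it by $\prod_{b<b'}(z_b-z_{b'})$. The resulting polynomial $D_1(z)$ has total degree at most $Lk(k-1)+\binom L2$, and degree at most $k(k-1)+L-1$ in each variable.

Suppose that $D_1$ does not vanish at the norms of $a_1,\dots,a_L\in\E^*$. Then these norms are distinct, and $D$ remains a nonzero polynomial in $\bY$. As in~\cite[Lemma~3]{yrh}, the substitution~\eqref{eq:Y} is an invertible linear change of variables over $\E$, so $D$ becomes a nonzero polynomial in the entries of the $\mathbf\Gamma_b$. Multiply it by the top $n_b\times n_b$ minors of all the $\mathbf\Gamma_b$ to get a polynomial $D_2\neq0$, of total degree at most $k(k-1)+n$. The construction succeeds whenever $D_2$ does not vanish.

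Applying the Schwartz--Zippel lemma to $D_1$ and then to $D_2$ proves Theorem~\ref{thm:random}. For infinite $\F$ the sets $S$ and $S'$ can be arbitrarily large, and Theorem~\ref{thm:main} follows.

For finite $\F$ we have $|\F^*|>k(k-1)+L-1$, so $D_1$ does not vanish on all of $(\F^*)^L$, and every element of $\F^*$ is a norm. Changing one entry of $\mathbf\Gamma_b$ changes one column of $\mathbf A$, and so changes $\mathbf A\mathbf V_i$ by a multiple of a matrix of rank at most one. Each entry of $\mathbf T$ thus has degree at most one in that variable. Hence $D_2$ has degree at most $k+1$ in each variable, and at most $1$ if $k=1$. This is less than $|\F|$, so $D_2$ does not vanish at every point over $\F$. Theorem~\ref{thm:main} follows in this case too.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For each $i\in[m+1]$ take a block $P_i$ of length $\lceil m/2\rceil+1$ and a block $P'_i$ of length $\lfloor m/2\rfloor+1$. Both lengths are at most $r$, and they sum to $m+2$. Let $P'=\bigcup_iP'_i$. Let $P$ be the union of the $P_i$ and of $k-(m+1)^2$ further blocks of length one. Then $n=|P|+|P'|=k+m+1$. Prescribe the supports of the $k$ rows as follows:
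\begin{itemize}
\item $|P|-m-1$ rows are supported in $P$;
\item $|P'|-m-1$ rows are supported in $P'$;
\item for each $i$, one row is supported in $P_i\cup P'_i$.
\end{itemize}

Condition~\eqref{eq:hall} says that the supports prescribed for any nonempty set $\Omega$ of rows cover at least $m+1+|\Omega|$ coordinates. Let $\Omega$ contain $s$ rows of the third kind. If it contains no others, it covers $s(m+2)\geq m+1+s$ coordinates. If it also contains rows of the first kind but none of the second, it covers at least $|P|+s\geq m+1+|\Omega|$. The case with the two kinds interchanged is the same. If it contains rows of both kinds, it covers all $n$ coordinates. So~\eqref{eq:hall} holds.

Suppose that an LRS code $\cC$ has a generator matrix with these supports. Form $\bZ$ from the norms of the $a_b$, and let $z_i\neq z'_i$ be its values on $P_i$ and $P'_i$. Multiplication by $\bZ$ shifts the row index in~\eqref{eq:lrs} by $m$, so
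\[
\dim(\cC+\cC\bZ)\leq k+m<n .
\]
Hence there is $\mathbf v\neq0$ such that both $\mathbf v$ and $\mathbf v\bZ$ lie in $\cC^\perp$.

Let $\mathbf y$ be the vector that is zero on $P$ and equals $\mathbf v$ on $P'$. On $P_i\cup P'_i$ it agrees with
\[
(\mathbf v\bZ-z_i\mathbf v)/(z'_i-z_i)\in\cC^\perp .
\]
So on the support of each row, $\mathbf y$ agrees with a word of $\cC^\perp$. It is therefore orthogonal to every row, and $\mathbf y\in\cC^\perp$. The code $\cC^\perp$ is MDS of dimension $m+1$, so its nonzero words have at most $m$ zeros. Since $|P|>m$, we get $\mathbf y=0$. Then $\mathbf v$ vanishes on $P'$, and $|P'|>m$ forces $\mathbf v=0$, a contradiction.\hfill\qed

\end{document}
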